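# MAINTAINING MONOTONE STATISTICS OVER SLIDING WINDOWS WITH RANDOM ARRIVAL TIMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which statistics of a data stream remain computable in small space when old elements expire. With adversarial arrival times, some very simple monotone statistics need linear space. We show that monotonicity suffices when the elements arrive at independent, uniformly random times over a period of at least two windows. If a monotone Boolean statistic has an insertion-only algorithm with $s$ bits and error $\gamma$, then it can be maintained over the last $N$ clock ticks with $O(s^2/\delta^2+\log N)$ bits and error $3\gamma+\delta$ per query. The square is necessary up to logarithmic factors. For monotone real statistics of polynomial range, every approximation ratio is preserved up to $1+\epsilon$, at a further factor $O(\epsilon^{-2}\log^2N)$ in space. If the algorithm is a composable sketch, the data may also drift arbitrarily, provided that arrival times are random within cells of $L$ ticks. The space then grows by a factor $O((N/L)\log L)$, and the method also covers signed sums, distinct values, and $L_p$ norms ($p\le2$) under deletions. Our main tool is an inequality showing that monotone functions with small one-way communication complexity on random partitions are noise stable.

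**Key words.** data streams, sliding windows, random order, monotone functions, noise sensitivity

**AMS subject classifications.** 68Q25, 68Q87, 68W25, 68W27

## 1. Introduction.

Most algorithms for data streams summarize everything they have seen, while most applications care only about recent data. An algorithm that has discarded an element cannot subtract it when it expires. One would therefore like a general way to turn an insertion-only algorithm into a sliding window algorithm.

Datar, Gionis, Indyk, and Motwani [11] gave the first such conversion, for functions that are nearly additive. They also showed that some restriction is unavoidable. Exact counts, minima, signed sums, and distinct values with deletions all need $\Omega(N)$ bits over a window of length $N$. In their discussion of the minimum [11, section 7.4], they observed that its cost becomes polylogarithmic when the elements arrive in random order.

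Their explanation uses the structure of a treap and is specific to the minimum. We prove a general result of this kind. Under random arrival times, every monotone statistic with few values costs at most quadratically more over sliding windows than over insertion-only streams. The same holds for approximating any monotone statistic of polynomial range. We assume no smoothness, additivity, or symmetry among the data values. The regularity we need follows from the existence of the small-space algorithm itself.

**1.1. Motivation, model, and related work.** We use windows defined by real time, as in [11, section 5]. Section 5 treats windows defined by counts. A stream is a finite set $E$ of elements, each with a value and an arrival time in $(0,T]$. The values are chosen by an adversary and may repeat. Let $X_I$ be the set of elements arriving in $I$. At an integer time $t\in[N,T]$, the *window* is $X_{(t-N,t]}$. We consider two models.

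- In *random order*, the arrival times are independent and uniform in $(0,T]$, where $T\ge2N$. A Poisson stream with constant rates is a mixture of such streams.
- In an *$L$-shuffled* stream, time is cut into cells of $L$ ticks, where $L\le N$ is even. The adversary assigns each element to a cell, and the arrival times are independent and uniform within the assigned cells. The data can change arbitrarily from one cell to the next.

All error probabilities refer to a single query time and are taken over the arrival times and the algorithm's coins. Space is the number of bits retained between arrivals. A read-only random string is free, but our conversions use no randomness beyond that of the algorithm being converted.

A *statistic* $F$ is a function of the multiset of values in a set of elements. Each value of $F$ comes with a set of *acceptable* answers, so exact computation and approximation are both covered. An insertion-only algorithm has *error* $\gamma$ if, for every $X\subseteq E$ presented in uniformly random order, its answer is acceptable for $F(X)$ with probability at least $1-\gamma$. In particular, any algorithm that works in every order qualifies.

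A real statistic is *monotone* if adding an element never decreases it. Our proofs apply to a larger class. Give every element a sign, and write $X\preceq X'$ if $X'$ is obtained from $X$ by adding positive elements and removing negative ones. We say that $F$ has *alternation at most $V$* if, for some choice of signs, it changes value at most $V$ times along every $\preceq$-chain of subsets of $E$. A monotone statistic with $V+1$ values is an example. Alternation is a standard notion in circuit complexity [5] and is close to the flip number of [3]. We always take $s,V\ge1$.

Earlier conversions allow adversarial order and restrict the function. Braverman and Ostrovsky [6] handle smooth functions. Krauthgamer and Reitblat [18] handle monotone subadditive functions, turning a ratio of $1+\epsilon$ into $2+\epsilon$. Braverman, Wei, and Zhou [8] handle symmetric norms. Braverman, Ostrovsky, and Roytman [7] characterize the tractable sums $\sum_iG(m_i)$ of frequencies for nondecreasing $G$, and they separate sliding windows from insertion-only streams within that class. Our results restrict the order instead, which is necessary for a theorem about all monotone statistics.

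Random-order streams go back to Munro and Paterson [21]; see also [10, 13]. Feng and Meng [12] study the memory needed to count a window of random bits under mean-square error. Windows that advance in large steps are common in practice [26], and their cost has been analyzed when the window length may be approximated [2]. We require an answer for the true window. We know of no earlier general conversion that exploits random order.

**1.2. Summary of results.** We study the following problem.

PROBLEM 1 (TRANSFER). *Given an $s$-bit insertion-only algorithm for a statistic of alternation at most $V$, maintain an acceptable answer for the current window.*

The usual approach brackets the window between a slightly shorter suffix and a slightly longer one. This fails even for deciding whether the number of elements exceeds its mean, because the two suffixes typically give opposite answers. Another approach is to report the answer for a slightly earlier window of the correct length. In random order, this amounts to resampling a small fraction of the data. Monotone functions can be extremely sensitive to such resampling [4, 20], so this approach also looks unpromising. We show that a monotone function with a small-space algorithm cannot be so sensitive.

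In section 2, we prove this fact and solve TRANSFER in random order with $O(V^2s^2/\delta^2+\log N)$ bits. An error of $\gamma$ becomes $3\gamma+\delta$.

Section 3 gives lower bounds for small constant error. Some monotone Boolean statistics need $\Omega(s^2/\log^2s)$ bits in random order, and a quadratic dependence on $V$ is also necessary. We further show that, on independent and identically distributed input, a statistic can be maintained exactly in small space only if it varies slowly.

In section 4, we solve TRANSFER for $L$-shuffled streams when the given algorithm is a composable sketch. Section 5 extends both algorithms to random permutations in which at least half of the positions are blank. Section 6 gives applications to approximation, to streams with deletions, and to noise sensitivity.

## 2. Algorithm for random order.

Let $\mathcal A$ be the insertion-only algorithm, and let $0<\tau<1$.

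**Algorithm HOP.**

1. Set $d=\max(1,\lfloor\tau N\rfloor)$. Start a new copy of $\mathcal A$ at each of the times $0,d,2d,\dots$.
2. Give each copy the elements that arrive during its first $N$ ticks.
3. When a copy reaches age $N$, freeze it and discard the previously frozen copy. Answer queries from the frozen copy.

The algorithm keeps $O(1/\tau)$ copies. Its answer was computed for a window that is at most $\tau N$ ticks out of date.

The analysis rests on the following idea. Let $x$ describe a small random part of the data, and let $y$ describe the rest. Each choice of $y$ asks a monotone question about $x$. Because the part is small, two random questions have small covariance. Monotone functions with small covariances are nearly independent, and $s$ bits cannot help with many independent questions. So the memory that $\mathcal A$ keeps of $x$ is nearly useless, and $x$ can be exchanged for other data.

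For functions $G,H$ on $\{0,1\}^S$, say that $H$ *dominates* $G$ if raising a bit never decreases $H$, and increases it by at least 1 whenever it changes $G$. The values of $G$ can be arbitrary.

FACT 1. *If $F$ has alternation at most $V$, there is a function $H$ with values in $\{0,\dots,V\}$ such that $H(X')\ge H(X)+\mathbf 1[F(X')\ne F(X)]$ whenever $X\preceq X'$.*

Indeed, let $H(X)$ be the largest number of changes of $F$ along a chain ending at $X$.

**2.1. Decoupling.** The first lemma is a version of Newman's principle that associated variables with small covariances are nearly independent [22]; see [9] for Lipschitz forms. We prove it by the coordinatewise argument behind Harris's inequality [14].

LEMMA 1. *Let $x,x^1,\dots,x^m$ be independent and uniform in $\{0,1\}^S$, and let $H_j$ dominate $G_j$ for $1\le j\le m$. Let $h$ be a real function that changes by at most 1 when any one of its $m$ arguments changes. Then*
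$$\big|\mathbb E\,h(G_1(x),\dots,G_m(x))-\mathbb E\,h(G_1(x^1),\dots,G_m(x^m))\big|\le2\sum_{i<j}\operatorname{Cov}(H_i(x),H_j(x)).$$

*Proof.* For a function $\phi(x,x')$ and $u\in S$, put $\nabla_u\phi=\phi_{11}-\phi_{10}-\phi_{01}+\phi_{00}$, where the subscripts give the values assigned to $x_u$ and $x'_u$. Let $x'$ be an independent copy of $x$. Replacing its coordinates by those of $x$, one at a time, gives
$$\mathbb E\,\phi(x,x)-\mathbb E\,\phi(x,x')=\frac14\sum_{u\in S}\mathbb E\,\nabla_u\phi(x,x^{(u)}),\tag{1}$$
where $x^{(u)}$ agrees with $x$ before coordinate $u$ and with $x'$ from there on.

Let $A_j$ be the expectation of $h$ when $G_1,\dots,G_j$ are evaluated at $x$ and each later $G_i$ is evaluated at $x^i$. We must bound $|A_m-A_1|$. Fix $j\ge2$ and $x^{j+1},\dots,x^m$, and define
$$\begin{aligned}\phi(x,x')&=h\big(G_1(x),\dots,G_{j-1}(x),G_j(x'),G_{j+1}(x^{j+1}),\dots,G_m(x^m)\big),\\ \psi(x,x')&=2\big(H_1(x)+\dots+H_{j-1}(x)\big)H_j(x').\end{aligned}$$
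We always have $|\nabla_u\phi|\le2$ and $\nabla_u\psi\ge0$. If $\nabla_u\phi\ne0$, then raising $x_u$ changes some $G_i$ with $i<j$, and raising $x'_u$ changes $G_j$. In that case $\nabla_u\psi\ge2$. Hence $|\nabla_u\phi|\le\nabla_u\psi$ everywhere.

Applying (1) to both functions gives $|A_j-A_{j-1}|\le2\sum_{i<j}\operatorname{Cov}(H_i,H_j)$. Summing over $j$ proves the lemma. □

The next lemma says that a short message about $x$ is about as useful for a fresh input as it is for $x$ itself.

LEMMA 2. *Let $x$ be uniform in $\{0,1\}^S$, let $M$ be a random variable with at most $2^s$ values, and let $y$ be independent of $(x,M)$. Suppose that $H$ is bounded and that $H(\cdot,y)$ dominates $G(\cdot,y)$ for every $y$. Put $\eta=\operatorname{Var}_x(\mathbb E_yH(x,y))$. For a $\{0,1\}$-valued function $\ell$, let*
$$P=\mathbb E\,\ell(M,y,G(x,y)),\qquad Q=\mathbb E\,\ell(M,y,G(x',y)),$$
*where $x'$ is uniform and independent of everything else. Then*
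$$P\le(e-1)Q+2\sqrt{s\eta}\qquad\text{and}\qquad(1-1/e)Q\le P+2\sqrt{s\eta}.$$

*Proof.* Let $q(\mu,y)=\mathbb E_{x'}\ell(\mu,y,G(x',y))$ for each value $\mu$ of $M$. Draw independent copies $y_1,\dots,y_m$ of $y$ and hold them fixed. For $\lambda\in\{1,-1\}$, define
$$h(w_1,\dots,w_m)=\max_\mu\sum_{j=1}^m\Big(\lambda\,\ell(\mu,y_j,w_j)-(e^\lambda-1)\,q(\mu,y_j)\Big).$$
This function changes by at most 1 when one argument changes.

First take $w_j=G(x^j,y_j)$ with independent $x^j$. A bit $\ell$ of mean $q$ satisfies $\mathbb E\,e^{\lambda\ell}\le\exp((e^\lambda-1)q)$. Thus, for each $\mu$, the exponential of the sum has expectation at most 1. It follows that $\mathbb E\,e^h\le2^s$, and so $\mathbb E\,h\le s$.

Next take $w_j=G(x,y_j)$. By Lemma 1,
$$\mathbb E\,h\le s+2\sum_{i<j}\operatorname{Cov}_x\big(H(x,y_i),H(x,y_j)\big).$$
The maximum defining $h$ is at least its term $\mu=M$. Now average over $y_1,\dots,y_m$. Each covariance averages to $\eta$, and we obtain
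$$\lambda P-(e^\lambda-1)Q\le s/m+(m-1)\eta .$$
Take $m=\lceil\sqrt{s/\eta}\,\rceil$, or let $m\to\infty$ if $\eta=0$. The two values of $\lambda$ give the two claims. □

**2.2. Exchanging one window for another.** Both of our algorithms rely on the following theorem. In its applications, $\ell$ indicates that an answer computed from $M$ and $Y$ is unacceptable.

THEOREM 1. *Let the elements of $E$ arrive at independent uniform times in an interval $\Omega$, and let $F$ have alternation at most $V$. Let $I,I'\subseteq\Omega$ have equal measure, with*
$$|I\setminus I'|\le\tau\min(|I|,|\Omega\setminus I|)$$
*for some $\tau<1$. Let $K$ be their symmetric difference. Let $Y$ record which elements arrive outside $K$ and when. Let $M$ be an $s$-bit function of which elements arrive inside $K$ and when. Then, for every $\{0,1\}$-valued $\ell$,*
$$\mathbb E\,\ell(M,Y,F(X_I))\le3\,\mathbb E\,\ell(M,Y,F(X_{I'}))+6V\sqrt{s\tau}.$$

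*Proof.* Scale time so that $|\Omega|=1$, and put $p=|I|$ and $a=|I\setminus I'|$. We may assume that $a>0$.

Condition on the set $S=X_K$. For $u\in S$, let $x_u$ indicate that $u$ arrives in $I$, and complement this bit if $u$ has negative sign. Then $x$ is uniform in $\{0,1\}^S$, and $(x,M)$ is independent of $Y$. There is a function $G$ such that
$$F(X_I)=G(x,Y),\qquad F(X_{I'})=G(\bar x,Y),$$
where $\bar x$ is the complement of $x$. By Fact 1, $G(\cdot,Y)$ is dominated by $H(X_I)$, viewed as a function of $x$. Let $\eta_S$ be the corresponding variance in Lemma 2.

Let $P$ and $P'$ be the conditional expectations of $\ell(M,Y,F(X_I))$ and $\ell(M,Y,F(X_{I'}))$. Apply the first inequality of Lemma 2 to $x$ and the second to $\bar x$. The quantities $Q$ and $\eta_S$ are the same in both applications. Eliminating $Q$ gives
$$P\le eP'+2(e+1)\sqrt{s\eta_S}.\tag{2}$$

It remains to bound $\mathbb E\,\eta_S$. Let $O_u$ record whether $u$ arrives in $I\setminus I'$, in $I'\setminus I$, or outside $K$. The vector $O$ carries the same information as $(S,x)$. By the law of total variance,
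$$\mathbb E\,\eta_S\le\operatorname{Var}\big(\mathbb E[H(X_I)\mid O]\big).$$
Let $\chi_u=(\mathbf 1[u\in X_I]-p)/\sqrt{p(1-p)}$. Then
$$\mathbb E\operatorname{Var}(\chi_u\mid O_u)=\frac{(p-a)(1-p-a)}{(1-2a)\,p(1-p)}\ge(1-\tau)^2 .$$
So the independent, mean-zero variables $\tilde\chi_u=\mathbb E[\chi_u\mid O_u]$ have variance at most $2\tau$.

Expand $H(X_I)=\sum_{D\subseteq E}c_D\prod_{u\in D}\chi_u$ in the orthonormal basis of products. Conditioning on $O$ replaces each $\chi_u$ by $\tilde\chi_u$. The products remain orthogonal, and each nonempty product has second moment at most $2\tau$. Therefore
$$\mathbb E\,\eta_S\le2\tau\operatorname{Var}H(X_I)\le\tau V^2/2 .$$
Average (2) over $S$, using the concavity of the square root and $\sqrt2(e+1)<6$. □

We now return to HOP. Fix a query time, let $I$ be the time interval of the window, and let $I'$ be the interval read by the frozen copy. Since $T\ge2N$ and $|I\setminus I'|\le\tau N$, Theorem 1 applies with $\Omega=(0,T]$.

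Fix the coins of this copy, attaching to each element any fresh coins used while reading it. The copy first reads the arrivals in $I'\setminus I$. Let $M$ be its state afterwards. It then reads the arrivals in $I\cap I'$, which are recorded in $Y$. Its answer is thus a function of $(M,Y)$. Let $\ell(M,Y,w)=1$ if this answer is unacceptable for the value $w$.

Averaged over the coins, $\mathbb E\,\ell(M,Y,F(X_{I'}))\le\gamma$. So HOP errs with probability at most $3\gamma+6V\sqrt{s\tau}$. Choosing $\tau=\delta^2/(36V^2s)$ proves our main theorem.

THEOREM 2. *Let $F$ have alternation at most $V$ and an insertion-only algorithm with $s$ bits and error $\gamma$. For every $0<\delta<1$, Algorithm* HOP *maintains $F$ over sliding windows in random order using $O(V^2s^2/\delta^2+\log N)$ bits. At each query time, its error is at most $3\gamma+\delta$.*

## 3. Lower bounds.

We first show that no algorithm can avoid the square in Theorem 2.

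THEOREM 3. *There is a constant $\delta_0>0$ such that the following holds for all large $k$ and all $N$ divisible by $2k$. Consider random-order streams of at most $8k^2$ elements with values in $\{1,\dots,k\}$, and let $T=2N$. Some monotone Boolean statistic requires $\Omega(k^2)$ bits to maintain over sliding windows with error $\delta_0$.*

On insertion-only streams, $k$ counters compute any such statistic exactly with $s=O(k\log k)$ bits. The lower bound is therefore $\Omega(s^2/\log^2s)$.

We choose the statistic at random, using a variant of Talagrand's random monotone formula [25]; see also [20]. We then show that the algorithm must retain $\Omega(k)$ bits about each of $k$ blocks of time. These amounts add by the chain rule, as in the usual argument for augmented indexing. Mutual information is measured in nats.

*Proof.* For a vector $z$ of $k$ nonnegative integers, write $|z|=\sum_iz_i$ and
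$$\Lambda(z)=\exp\big((|z|-2k^2)/k\big).$$
Since $\Lambda$ is a product of increasing functions of the coordinates, there is a product measure $\nu$ on $\mathbb Z_{\ge0}^k$ with $\nu\{c:c\le z\}=\Lambda(z)$. Let $\mathcal C$ be a Poisson point process of intensity $\nu$. For a window with count vector $z$, set $F(z)=1$ if some $c\in\mathcal C$ satisfies $c\le z$, and set $F(z)=0$ otherwise. This statistic is monotone, and
$$\Pr[F(z)=1,\ F(z')=0]=e^{-\Lambda(z')}\Big(1-\exp\big(-\Lambda(z)(1-e^{-|(z-z')_+|/k})\big)\Big).\tag{3}$$

Suppose that every such $F$ has a $B$-bit algorithm with error $\delta_0$. Cut time into blocks of length $N/2k$, and let each value arrive as a Poisson process with rate 1 per block. The stream has at most $8k^2$ elements with probability $1-o(1)$. Given its elements, it is in random order, so the error on this input is at most $\delta_0+o(1)$.

Let $\xi_1,\dots,\xi_k$ be the count vectors of the first $k$ blocks, and let $M$ be the state after them. Fix $j\le k$. The window that starts with block $j$ has count vector $\xi_j+x+y$. Here $x=\xi_{j+1}+\dots+\xi_k$, and $y$ counts the $k+j-1$ blocks that follow block $k$. Draw $m=k^2$ independent continuations of the stream after block $k$, and call the resulting vectors $y_1,\dots,y_m$.

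Put $w=\lceil\log k\rceil$ and $\Xi=\{\xi\in\mathbb Z_{\ge0}^k:|\xi|\le2k,\ \|\xi\|_\infty\le w\}$. Then $|\Xi|\le\binom{3k}{k}\le8^k$, and $\xi_j\in\Xi$ with probability $1-o(1)$. The *codeword* of $\xi\in\Xi$ is the string $(F(\xi+x+y_i))_{i\le m}$.

CLAIM 1. *There is an absolute constant $\beta>0$ such that the following holds with probability at least $0.96-o(1)$. Any two members of $\Xi$ that differ in at least $k/10$ coordinates have codewords at Hamming distance at least $\beta m$.*

To prove the claim, note that $|x+y_i|$ is Poisson with mean $2k^2-k$. Call $i$ *central* if $|x+y_i|$ is within $11k$ of $2k^2$. By Chebyshev's inequality, this fails with probability at most $0.02$. Hence at least half of the indices are central with probability at least $0.96$.

For $i\ne i'$ and large $k$, each coordinate of $y_i-y_{i'}$ exceeds $\sqrt k$ with probability at least $1/5$, by the central limit theorem. Chernoff bounds now show that, with probability $1-o(1)$,
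$$|x+y_i|\le2k^2+k^{5/4}\quad\text{and}\quad|(y_i-y_{i'})_+|\ge k^{3/2}/10\qquad\text{for all }i\ne i'.$$
Fix $x,y_1,\dots,y_m$ with all of these properties.

The $i$th bit of every codeword depends only on the points of $\mathcal C$ in the box $D_i=\{c:c\le x+y_i+w\mathbf 1\}$. The union $D$ of the pairwise intersections of these boxes satisfies
$$\nu(D)\le m^2\exp\big(k^{1/4}+w-\sqrt k/10\big)=o(1).$$
So deleting the points in $D$ leaves $\mathcal C$ unchanged with probability $1-o(1)$. After this deletion, different positions $i$ depend on disjoint regions and are independent.

Let $\xi,\xi'\in\Xi$ differ in at least $k/10$ coordinates. We may assume that $|(\xi-\xi')_+|\ge k/20$. For central $i$, both $\Lambda(\xi+x+y_i)$ and $\Lambda(\xi'+x+y_i)$ lie in $[e^{-11},e^{13}]$. By (3), the codewords differ at $i$ with probability at least an absolute constant $c_1>0$. After the deletion, this probability is at least $c_1-o(1)$. By a Chernoff bound, the distance is then at least $c_1m/8$, except with probability $e^{-\Omega(k^2)}$. A union bound over at most $64^k$ pairs proves the claim with $\beta=c_1/8$.

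Set $\delta_0=\beta/50$, and run the algorithm from state $M$ on each continuation. By Markov's inequality, fewer than $\beta m/2$ of its answers are wrong with probability at least $0.96-o(1)$. Let $\hat\xi\in\Xi$ have the codeword nearest to these answers. By the claim, $\hat\xi$ agrees with $\xi_j$ in at least $0.9k$ coordinates with probability at least $0.9$.

A Poisson variable of mean 1 takes each value with probability at most $1/e$. A guess independent of $\xi_j$ would therefore achieve this agreement with probability at most $2^ke^{-0.9k}\le e^{-k/5}$. Let $r$ be the algorithm's random string. The continuations are independent of $\mathcal C$, $r$, and the past, so Fano's inequality gives
$$I(\xi_j;M\mid\xi_{j+1},\dots,\xi_k,\mathcal C,r)\ge0.9\cdot k/5-\ln2\ge k/6 .$$
Summing over $j$ by the chain rule yields $B\ln2\ge k^2/6$. □

The next theorem applies to all statistics, monotone or not. It shows that the slow variation exploited by HOP is necessary for any small-space algorithm.

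THEOREM 4. *Suppose that the contents of different ticks are independent and identically distributed, $T\ge2N$, and $k$ divides $N$. If a $B$-bit sliding window algorithm computes $F$ exactly with error $\gamma$, then $F$ differs on two windows that are $N/k$ ticks apart with probability at most $3\gamma+2B/k$.*

*Proof.* Cut $(0,N]$ into $k$ equal blocks with contents $Z_1,\dots,Z_k$, and let $M$ be the state at time $N$. Let $Y_j$ consist of everything that arrives after block $j$, the random string, and the coins used after time $N$. By the chain rule, some $j$ satisfies $I(M;Z_j\mid Y_j)\le B/k$.

The answer for the window starting with block $j$ is a function of $(M,Y_j)$. Let $P\le\gamma$ be the probability that it is wrong. Let $Q$ be the probability that the same answer is wrong for the window in which $Z_j$ is replaced by an independent copy. Apply the variational formula for relative entropy to the negative of the error indicator. This gives
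$$B/k\ge-P-\ln\big(1-(1-1/e)Q\big)\ge-P+(1-1/e)Q.$$
The replacement thus changes $F$ with probability at most $P+Q\le3\gamma+2B/k$. The two multisets have the same joint distribution as two windows $N/k$ ticks apart. □

For example, take a Poisson stream whose windows have mean size $\mu\to\infty$, and let $V^2$ divide $N$. Let $F$ be the number of the thresholds $\mu+i\sqrt\mu/V$, $1\le i\le V$, that the window size exceeds. This statistic is monotone, has alternation at most $V$, and is computed by one counter. A shift of $N/V^2$ ticks changes the size by order $\sqrt\mu/V$, and so changes $F$ with constant probability. For small constant $\gamma$, Theorem 4 gives $B=\Omega(V^2)$.

## 4. Beyond stationary streams.

Sliding windows are most useful when the data change over time. In an $L$-shuffled stream, an earlier window can have a different distribution from the current one, so HOP no longer applies. We instead assemble a set of elements with exactly the right distribution.

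We need composability, as in property P5 of [11]. A *composable sketch* is a map $\sigma$ from multisets to $s$-bit strings, determined by a random seed, such that the sketch of a disjoint union can be computed from the sketches of its parts. It has error $\gamma$ if, for each fixed $X$, the answer computed from $\sigma(X)$ is acceptable with probability at least $1-\gamma$. Linear sketches are composable.

Fix an integer $k\ge2$. Divide each half of a cell into buckets, starting at its outer end. There are $k$ buckets of length 1, then $k$ of length 2, then $k$ of length 4, and so on. The last bucket is truncated at the midpoint. These are the bucket sizes of the exponential histogram of [11], applied to time and mirrored. A cell has $O(k\log L)$ buckets.

LEMMA 3. *For every suffix $I$ of a cell with integer length $r$, there is a union $I'$ of buckets of that cell with $|I'|=r$ and $|I\setminus I'|\le\min(r,L-r)/k$.*

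*Proof.* Suppose that $r\le L/2$, and take all buckets contained in $I$. If a positive length $r'$ remains, it lies in a bucket whose length before truncation is $2^j$, and $r'\le2^j-1$. The buckets already taken have total length at least $k(2^j-1)$, so $r'\le r/k$. The other half of the cell has buckets of lengths $1,2,\dots,2^{j-1}$. Add those given by the binary expansion of $r'$.

If $r>L/2$, apply the mirrored construction to the prefix of length $L-r$ and take complements. □

**Algorithm ASSEMBLE.**

1. Keep a sketch of every bucket of every cell that meets the window, all with the same seed. Add each arriving element to the sketch of its bucket.
2. At a query, let $\Omega$ be the oldest of these cells, and let $I$ be its part inside the window. Obtain $I'$ from Lemma 3.
3. Compose the sketches of the buckets in $I'$ with those of all later cells, and answer from the result.

Since $L\le N$, the cell $\Omega$ has ended and $I$ is a suffix of it. Fix the arrival times in all other cells, and let $Z$ be the set of their elements in the window. The function $X\mapsto F(X\cup Z)$ has alternation at most $V$.

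The algorithm answers from $\sigma(X_{I'}\cup Z)$, so its answer is unacceptable for $F(X_{I'}\cup Z)$ with probability at most $\gamma$. For a fixed seed, this answer is determined by $M=\sigma(X_{I'\setminus I})$ and $X_{I\cap I'}$. Apply Theorem 1 to the elements of $\Omega$ with $\tau=1/k$, and average over the seed. The answer is unacceptable for the true window $X_I\cup Z$ with probability at most $3\gamma+6V\sqrt{s/k}$. Taking $k=\lceil36V^2s/\delta^2\rceil$ gives the following result.

THEOREM 5. *Let $F$ have alternation at most $V$ and a composable sketch with $s$ bits and error $\gamma$. For every $0<\delta<1$, Algorithm* ASSEMBLE *maintains $F$ over sliding windows of an $L$-shuffled stream using*
$$O\Big(\frac NL\cdot\frac{V^2s^2}{\delta^2}\log L+\log N\Big)$$
*bits and one sketch update per element. At each query time, its error is at most $3\gamma+\delta$.*

The hypotheses on $F$ and $\sigma$ are needed only for the elements of the cells that meet the window. The length of the whole stream plays no role.

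## 5. Windows defined by counts.

Suppose now that each tick carries exactly one element or a blank, and that $F$ ignores blanks. Random order then means a uniformly random arrangement of all $T$ positions. An $L$-shuffled stream has an independent uniformly random arrangement in each cell.

COROLLARY 1. *Theorem 2 holds in this model if at least half of all positions are blank. Theorem 5 holds if at least half of the positions in each cell are blank. In both cases, the error bound is multiplied by an absolute constant.*

*Proof.* Blanks are not passed to the given algorithm. In both proofs, $I$ and $I'$ divide $\Omega$ into at most four nonempty regions, with integer lengths $n_i$ summing to $n$. With the coins and any other cells fixed, an error depends only on the region of each element and on the order within regions. That order is uniform in both models. It suffices to show that each assignment of elements to regions is at most $O(1)$ times as likely as it is with independent times.

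Let $n_0\ge n/2$ be the number of blanks. Give independent times to the blanks as well, and condition on region $i$ receiving exactly $n_i$ items for every $i$. This produces the assignment of a random arrangement. By Bayes' rule, the likelihood ratio is at most
$$\frac{\max_v\Pr[\text{the blanks have region counts }v]}{\Pr[\text{all items have region counts }(n_i)]}.$$
Write $\pi(\mu,j)=e^{-\mu}\mu^j/j!$. Stirling's formula gives $\pi(\mu,j)\le\mu^{-1/2}$ for all $j$, and $\pi(j,j)\ge1/(3\sqrt j)$ for $j\ge1$. The numerator is
$$\max_v\frac{\prod_i\pi(n_0n_i/n,v_i)}{\pi(n_0,n_0)}\le3\sqrt n\prod_i\sqrt{2/n_i}.$$
The denominator is $\prod_i\pi(n_i,n_i)/\pi(n,n)\ge\sqrt n\prod_i(3\sqrt{n_i})^{-1}$. Their ratio is bounded by a constant. □

Some such condition is needed, because monotonicity does not compare sets of equal size. Let $F(X)$ be 0 if $|X|<N$, 1 if $|X|>N$, and the parity of the values if $|X|=N$. This statistic is monotone and has an $O(\log N)$-bit insertion-only algorithm. On random bits without blanks, Theorem 4 with $k=N$ shows that it needs $\Omega(N)$ bits for small constant error.

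## 6. Applications.

**6.1. Approximating monotone statistics.** Let $f$ be monotone with values in $\{0\}\cup[1,R]$, where $R\ge2$. An $\alpha$-approximation is an answer in $[f,\alpha f]$. Let $F$ be $f$ rounded down to a power of $1+\epsilon$, with 0 left unchanged. Then $F$ has alternation $O(\epsilon^{-1}\log R)$.

Declare an answer acceptable if it lies in $[F,\alpha(1+\epsilon)F]$. Every $\alpha$-approximation of $f$ is acceptable. Conversely, an acceptable answer multiplied by $1+\epsilon$ is an $\alpha(1+\epsilon)^2$-approximation. Rescaling $\epsilon$ gives the following.

COROLLARY 2. *Let $f$ be as above, and let $0<\epsilon,\delta<1$. If $f$ has an insertion-only $\alpha$-approximation with $s$ bits and error $\gamma$, then it has a random-order sliding window $\alpha(1+\epsilon)$-approximation with error $3\gamma+\delta$ that uses*
$$O\big(s^2\epsilon^{-2}\delta^{-2}\log^2R+\log N\big)$$
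*bits. For a composable sketch, the same holds on $L$-shuffled streams with $O((N/L)\log L)$ times as much space.*

**6.2. Sums, norms, and distinct values with deletions.** Let each element add $+1$ or $-1$ to a coordinate of a vector $z\in\mathbb Z^n$. For fixed $p\in[0,2]$, consider $F_p=\sum_{z_i\ne0}|z_i|^p$ over the window. For $p=0$, this counts the values of nonzero multiplicity. For $p>0$, it gives the $L_p$ difference of two interleaved streams. Let $m$ bound the number of updates in the cells that meet a window.

There are linear sketches that approximate $F_p$ within $1+\epsilon$ with error $\gamma$ and use $\operatorname{poly}(1/\epsilon,\log(nm/\gamma))$ bits, including the seed. See [1] for $p=2$, [15, 16] for $0<p<2$, and [17] for $p=0$.

Give each update its own sign, and write $F_p=F_p^++F_p^-$ for the contributions of the positive and negative coordinates. Along a $\preceq$-chain, every $z_i$ is nondecreasing. Hence $F_p^+$ is nondecreasing and $F_p^-$ is nonincreasing. Round both as in section 6.1. The rounded pair has alternation $O(\epsilon^{-1}\log(2m))$, and its sum is within $1+\epsilon$ of $F_p$. Theorem 5 therefore applies, with answers within $(1+\epsilon)^2$ of this sum declared acceptable. For the signed sum, take $n=p=1$, use an exact counter, and use the difference of the rounded pair.

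COROLLARY 3. *On $L$-shuffled streams of $\pm1$ updates, the signed sum and $F_p$, for fixed $p\in[0,2]$, can be maintained within a factor $1+\epsilon$ with error $\delta$ using $(N/L)\operatorname{poly}(1/\epsilon,1/\delta,\log(nmN))$ bits. Each requires $\Omega(N/L)$ bits for error $1/3$ when $m\ge N/L$.*

*Proof.* It remains to prove the lower bound, for which we stretch the construction of [11, section 7.6]. Take a string $b$ of $\lfloor N/2L\rfloor$ bits. If $b_j=1$, put the updates $-1$ and $+1$ to one fixed coordinate in cells $2j-1$ and $2j$, respectively. Leave all other cells empty. The window starting with cell $2j$ has sum and $F_p$ equal to $b_j$. Thus the state at time $N$ reveals any chosen bit with probability $2/3$. The one-way lower bound for indexing [19] states that this takes a number of bits linear in the length of $b$. □

So the linear cost found in [11] falls in proportion to the range over which arrival times are random.

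**6.3. Noise sensitivity.** Lemma 2 also has a consequence that does not mention windows. Let $x$ be uniform in $\{0,1\}^n$, and let $S$ contain each coordinate independently with probability $\tau$. The noise sensitivity $\operatorname{NS}_\tau(g)$ is the probability that a Boolean function $g$ changes when the coordinates in $S$ are resampled.

THEOREM 6. *Let $g:\{0,1\}^n\to\{0,1\}$ be monotone. Suppose that, for each $S$, the holder of $x_S$ sends $s$ bits to the holder of the other coordinates, who then guesses $g(x)$. If the guess is wrong with probability $\gamma$, averaged over $S$ and $x$, then*
$$\operatorname{NS}_\tau(g)\le3\gamma+2\sqrt{s\tau}.$$

*Proof.* Fix $S$ and any coins. Apply Lemma 2 with $G=H=g$ and with $\ell$ indicating a wrong guess. In terms of Fourier coefficients, $\eta_S=\sum_{\emptyset\ne D\subseteq S}\hat g(D)^2$. Hence $\mathbb E\,\eta_S\le\tau\operatorname{Var}g\le\tau/4$. On average, the guess therefore differs from the resampled value of $g$ with probability at most $(\gamma+\sqrt{s\tau})/(1-1/e)$. It differs from the original value with probability $\gamma$. Adding the two bounds proves the theorem. □

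O'Donnell and Servedio [23] bound the total influence of a monotone function by the square root of its decision tree depth. Theorem 6 is a result of the same kind for one-way communication.

For a weighted majority, the sender can name which of $2^s$ equally likely quantile ranges contains her partial sum, breaking ties at random. The guess is then wrong with probability at most $2^{-s}$. This recovers Peres's bound $\operatorname{NS}_\tau=O(\sqrt\tau)$ [24] up to a factor $O(\sqrt{\log(2/\tau)})$.

## 7. Conclusion.

With random arrival times, expiry at most squares the memory needed for a monotone Boolean statistic at constant error, and this is tight up to logarithmic factors. Approximation ratios for monotone statistics carry over up to $1+\epsilon$. For composable sketches, randomness within cells suffices.

Our guarantees hold per query, and they do not improve the known bounds for adversarial order. We do not know whether composability is needed in Theorem 5, or whether Theorem 6 has an analogue for two-way communication.
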